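\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Hmix}{\mathcal H_{\mathrm{mix}}}

\title{Monte Carlo integration with error bars for every bounded function, at the optimal rate in any dimension, using a single point pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crude Monte Carlo comes with a central limit theorem and an error bar that need no smoothness of the integrand. We determine how fast an integration method can be if it keeps this property. For every $d$, we construct a homogeneous pattern of $N$ points in $[0,1]^d$ and a variance estimator that uses only the $N$ function values. The equal-weight average is unbiased, and its studentized error is asymptotically normal for every nonconstant bounded measurable function of any subset of the coordinates. Whatever $d$, the variance is equivalent to an explicit constant times $N^{-2}$ as soon as the integrand has mixed Sobolev regularity $s>1/2$. Conversely, no method whose confidence intervals are valid for all continuous functions can be faster on all smooth functions. For validity on $L^p$, the optimal order is $N^{-2+2/p}$. We also give error bars for the Dirichlet determinantal point process, which answers a question of Coeurjolly, Mazoyer and Amblard.
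\end{abstract}

\section*{Introduction}

We want to estimate integrals $\mu(f_I)=\int_{[0,1]^\iota}f_I(u)\de u$, where $I\subseteq\{1,\dots,d\}$ and $\iota=|I|$, by averaging $f_I$ over the projection of one random set $\{u_1,\dots,u_N\}\subset[0,1]^d$. The set is drawn before $I$ and $f_I$ are known. Independent uniform nodes give a variance of order $N^{-1}$. They also give a central limit theorem (CLT) for every square integrable function, and the variance can be estimated from the sample itself. These two properties matter when the integrand is a computer code whose regularity cannot be checked. We ask how much speed can be gained without losing them.

Our starting point is the work of Coeurjolly, Mazoyer and Amblard \cite{CMA}, who draw the nodes from the Dirichlet determinantal point process (DPP). For integrands with Sobolev regularity $s$ they obtain a variance of order $N^{-1-(2s\wedge1)/d}$, and a CLT when $s>1/2$. Two difficulties remain. The exponent involves $d$ even if the integrand depends on one variable. Moreover, the authors leave open the estimation of the variance from the realization, so that their CLT does not yield a confidence interval. The case $d=1$ shows what one may hope for. The nodes are then the eigenangles of a Haar unitary matrix, the variance has order $N^{-2}$, and the CLT is Szeg\H{o}'s strong limit theorem.

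Let us recall what other methods provide. Determinantal designs with a CLT reach variances of order $N^{-1-1/d}$ \cite{BH} and $N^{-1-2/d}$ \cite{LB}. Scrambled nets reach $N^{-3}$ up to logarithms \cite{Owen97}. Their CLT has been proved under smoothness assumptions on a mixed derivative \cite{Loh,BM}, and their error is usually assessed by replication \cite{NT,Owen26}. Regression on a growing number of control variates gives a CLT and a variance estimator, under conditions on the leverages and the residuals \cite{PS}, but it uses unequal weights and is biased. Finally, the thinning and balancing methods of \cite{DFGR,ALS,DM,EJJ} give equal weights and error bounds close to $N^{-1}$. To our knowledge, these works contain neither a limit theorem nor a variance estimator.

In this paper we show that the behavior seen for $d=1$ can be obtained in every dimension, and that it is the best possible. Our main result, Theorem~\ref{thm:main}, provides a homogeneous pattern with an explicit asymptotic variance for every integrand, and with a studentized CLT for \emph{every} nonconstant bounded measurable function. For mixed regularity $s>1/2$, the sum $\sum_jf(u_j)-N\mu(f)$ has a Gaussian limit without normalization. In the isotropic scale used in \cite{CMA}, the order of the variance improves as follows:
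\[
N^{-1-(2s\wedge1)/d}\qquad\text{becomes}\qquad
\begin{cases}
N^{-1-2s/\iota+o(1)}&\text{if }s\le\iota/2,\\
N^{-2}&\text{if }s>\iota/2.
\end{cases}
\]
We know of no earlier design that combines a CLT for all bounded functions with the order $N^{-2}$ in every dimension. Theorem~\ref{thm:limit} shows that no method that is valid for all continuous functions can improve this order, even an adaptive and nonlinear one. Both theorems extend to validity on $L^p$, where the optimal order is $N^{-2+2/p}$. Lastly, Theorem~\ref{thm:dir} solves the variance estimation problem of \cite{CMA}. It also explains the rate $N^{-1-1/d}$: the Dirichlet DPP is an optimal method for $p=2d/(d-1)$.

Several ingredients are borrowed. Our sequential step is the two-thinning of \cite{DFGR}, driven by a linear feedback. Such a feedback is used for signs in \cite{ALS}, with kernels in \cite{DM}, and with Haar functions in \cite{EJJ}, which is the closest construction. We also use lattice rules with a random prime number of points, which go back to Bakhvalov (see \cite{KKNU}), and the classical energy argument for the Widrow--Hoff recursion \cite{CLW}. The lower bound rests on the hidden spike of Bahadur and Savage \cite{BS}; see \cite{Low} for related limits on adaptive confidence intervals.

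Section~\ref{sec:back} fixes notation and Section~\ref{sec:pattern} constructs the pattern. Section~\ref{sec:MC} contains the results on integration and their optimality. Appendix~\ref{app} contains the proofs.

\section{Background and notation}\label{sec:back}

\subsection{Integrands}

We identify $[0,1]^d$ with the torus, and regard a function $f_I$ of the coordinates in $I$ as a function on $[0,1]^d$. Integrands are real, and ``nonconstant'' means not almost everywhere constant. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write
\[
\bar f=f-\mu(f),\qquad \widehat\mu_N(f)=\frac1N\sum_{j=1}^Nf(u_j),\qquad S_N(f)=\sum_{j=1}^N\bar f(u_j).
\]
For $k\in\ZZ^d$, let $\phi_k(x)=e^{2\ii\pi k\cdot x}$, let $\widehat f(k)$ be the corresponding Fourier coefficient, and put $[k]=\prod_i\max(1,|k_i|)$. We recall that $\#\{k:[k]\le t\}\le C_d\,t\log^{d-1}(2t)$ for $t\ge1$. The isotropic space $\mathcal H^s$ and the mixed space $\Hmix^s$ are defined by the squared norms
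\[
\sum_k(1+\|k\|_\infty)^{2s}|\widehat f(k)|^2\qquad\text{and}\qquad\sum_k[k]^{2s}|\widehat f(k)|^2 .
\]
Since $[k]\le\|k\|_\infty^\iota$ for nonzero $k\in\ZZ^\iota$,
\begin{equation}\label{eq:embed}
\mathcal H^s([0,1]^\iota)\subset\Hmix^{s/\iota}.
\end{equation}

\subsection{The Dirichlet DPP}

Let $N=n_1\cdots n_d$ with $n_iN^{-1/d}\to\kappa_i>0$. The Dirichlet DPP is the projection DPP whose kernel $K(x,y)$ is the sum of $\phi_k(x-y)$ over $k\in\prod_i\{0,\dots,n_i-1\}$. Its pair correlation function is $1-\gamma(x-y)$, where
\[
\gamma(z)=\prod_{i=1}^d\left(\frac{\sin\pi n_iz_i}{n_i\sin\pi z_i}\right)^2,\qquad N\int\gamma=1 .
\]
The variance of $S_N(f)$ is (see \cite[Proposition~3.1]{CMA})
\begin{equation}\label{eq:VD}
\begin{split}
V^D_N(f)&=\frac{N^2}2\iint(f(x)-f(y))^2\gamma(x-y)\de x\de y\\
&=\sum_k\Big(N-\prod_i(n_i-|k_i|)_+\Big)|\widehat f(k)|^2 .
\end{split}
\end{equation}
For $f\in\mathcal H^{1/2}$, dominated convergence shows that $N^{-1+1/d}V_N^D(f)$ tends to $\sigma^2(f)=\sum_k\big(\sum_i|k_i|/\kappa_i\big)|\widehat f(k)|^2$. When $d=1$, the weight of frequency $k$ in \eqref{eq:VD} is $\min(|k|,N)$. Our aim is a pattern in dimension $d$ with weights close to $\min([k],N)$.

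\section{The feedback pattern and its correction}\label{sec:pattern}

\subsection{The feedback pattern}

This subsection applies to any probability space $(B,\mu)$. Let $(e_k)$ be a real orthonormal system of centered functions, and let
\begin{equation}\label{eq:kernel}
\Gamma(x,y)=\sum_k\lambda_ke_k(x)e_k(y),\qquad\lambda_k>0,\qquad\sup_x\Gamma(x,x)\le\eta .
\end{equation}
We write $\Gamma_x=\Gamma(x,\cdot)$, $Tf(x)=\langle\Gamma_x,f\rangle$ and $R=\mathrm{Id}-T$. Let $\psi$ be the truncation $\psi(t)=\max(-\frac14,\min(t,\frac14))$.

The points are drawn one at a time. Put $h_n=\sum_{j\le n}\Gamma_{u_j}$, with $h_0=0$. At step $n$, draw two independent points $x,x'$ from $\mu$. Set $u_n=x$ with probability $\frac12-\psi(h_{n-1}(x))$, and $u_n=x'$ otherwise. Given the past, $u_n$ has density
\begin{equation}\label{eq:rho}
\rho_n=1-\psi(h_{n-1})+\mu(\psi(h_{n-1}))\in[\tfrac12,\tfrac32].
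\end{equation}
The variance of $S_N(f)$ will be described by
\[
W_N(f)=\sum_{m=0}^{N-1}\|R^m\bar f\|^2 .
\]
To estimate it, we run an online regression of $f$ along the sample and add up the squared prediction errors. Starting from $g_0=0$, put
\[
r_n=f(u_n)-g_{n-1}(u_n),\qquad g_n=g_{n-1}+r_n\Gamma_{u_n},\qquad L_N(f)=\sum_{n=1}^N|r_n|^2 .
\]
The $r_n$ are linear in $f$, so $L_N^{1/2}$ is a seminorm.

\begin{thm}\label{thm:feedback}
Let $N\ge3$ and $\eta\le1/(400\log N)$.

(i) There is an absolute constant $C$ such that, for all $f\in L^2(\mu)$,
\begin{gather*}
|\EE S_N(f)|\le CN^{-2}W_N(f)^{1/2},\qquad|\EE S_N(f)^2-W_N(f)|\le C\sqrt\eta\,W_N(f),\\
\EE L_N(f)\le C\big(W_N(f)+N\mu(f)^2\big).
\end{gather*}

(ii) Let $N\to\infty$ along any sequence, with $\Gamma$ and $f$ allowed to vary. Let $V_N>0$ be such that $W_N(f)/V_N\to\vartheta\in[0,\infty)$ and
\begin{equation}\label{eq:lind}
N\int\bar f^2\,\ind{\bar f^2>\varepsilon V_N}\de\mu=o(V_N)\quad\text{for all }\varepsilon>0 .
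\end{equation}
Then $S_N(f)/\sqrt{V_N}\to\mathcal N(0,\vartheta)$ in distribution. Moreover, $L_N(\bar f)/V_N$ and $L_N(f-\widehat\mu_N(f))/V_N$ tend to $\vartheta$ in probability.
\end{thm}

Condition \eqref{eq:lind} involves no regularity of $f$. It holds if $\|\bar f\|_\infty^2=o(V_N)$. It also holds if
\begin{equation}\label{eq:Lp}
f\in L^p\text{ is fixed},\qquad2<p<\infty,\qquad V_N\ge cN^{2/p},
\end{equation}
because its left-hand side is at most $N(\varepsilon V_N)^{1-p/2}\int|\bar f|^p\ind{\bar f^2>\varepsilon V_N}\de\mu$.

As an example, let $\Gamma_0$ satisfy \eqref{eq:kernel} with bound $1$, and take $\Gamma=\Gamma_0/(400\log N)$. For nonconstant $f$ we have $W_N(f)\ge\|\bar f\|^2\sum_{m<N}(1-\eta)^{2m}\to\infty$. A studentized CLT therefore holds for every nonconstant bounded $f$. If $\bar f$ belongs to the reproducing kernel Hilbert space of $\Gamma_0$, the mean squared error is $\mathcal O(N^{-2}\log N)$. This covers manifolds and non-uniform target measures. On the cube, the next construction removes the logarithm.

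\subsection{The $(N,d,p)$-pattern}

Fix $p\in(2,\infty]$, a constant $c_0>0$ and numbers
\begin{equation}\label{eq:profile}
q_k=q_{-k}\ge c_0\,[k]\,e^{\sqrt{\log[k]}},\qquad k\in\ZZ^d\setminus\{0\}.
\end{equation}
Put $q_{k,N}=q_k$ if $p=\infty$, and $q_{k,N}=\max(q_k,N^{2/p})$ otherwise. The variance we aim for is
\begin{equation}\label{eq:VN}
V_N(f)=\sum_{k\ne0}q_{k,N}\big(1-e^{-N/q_{k,N}}\big)|\widehat f(k)|^2 .
\end{equation}
The weight of frequency $k$ lies between $\frac12\min(q_{k,N},N)$ and $\min(q_{k,N},N)$. Define
\[
A=e^{(\log N)^{1/4}},\qquad\Lambda=\{k\ne0:q_{k,N}\le A\},\qquad
\lambda_k=\frac{\ind{q_{k,N}\le N\log N}}{2\max(q_{k,N},A)},
\]
and take $\Gamma(x,y)=\sum_{k\neq0}\lambda_k\phi_k(x-y)$. This kernel has the form \eqref{eq:kernel} in the basis of sines and cosines. From now on $N$ is large.

If $p<\infty$, then $\Lambda$ is empty. The $(N,d,p)$-pattern is the feedback pattern with $N'=N$ points.

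If $p=\infty$, the feedback is too weak on $\Lambda$. We therefore reserve about $M=\lfloor N^{1/3}\rfloor$ points, and use them to replace the fluctuations at these frequencies by smaller Gaussian ones.
\begin{enumerate}
\item Draw $P$ uniformly among the primes in $(M/2,M]$. Run the feedback pattern for $N'=N-P$ steps.
\item Draw an independent real centered Gaussian trigonometric polynomial $G$ with covariance $\sum_{k\in\Lambda}q_k\phi_k(x-y)$. Put
\[
t=G-\sum_{j\le N'}\sum_{k\in\Lambda}\phi_k(\cdot-u_j),\qquad
v=\ind{\|t\|\le A^4}\sum_{k\in\Lambda}\frac{\ii k}{2\pi|k|^2}\,\widehat t(k)\,\phi_k .
\]
The vector field $v$ is real, and $\operatorname{div}v=-t$ when $\|t\|\le A^4$.
\item Let $F=\{l\in\ZZ^d\setminus\{0\}:[l]\le M/\sqrt A\}$. Given the above, draw $a$ uniformly among the vectors of $\{0,\dots,P-1\}^d$ such that $l\cdot a\not\equiv0\pmod P$ for all $l\in F$. Draw an independent uniform shift $\theta$. The last $P$ points are
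\[
u_{N'+j}=\Phi(z_j),\qquad z_j=\theta+ja/P,\qquad\Phi(z)=z+v(z)/P\pmod1 .
\]
\end{enumerate}
Each $l\in F$ is nonzero modulo $P$, and so excludes a proportion $1/P$ of the vectors $a$. As $|F|=o(M)$, at least half of the vectors are admissible.

In both cases, the variance estimator is
\begin{equation}\label{eq:Vhat}
\widehat V_N(f)=\sum_{k\in\Lambda}q_k|\widetilde f_k|^2+L_{N'}\Big(f-\sum_{k\in\Lambda\cup\{0\}}\widetilde f_k\phi_k\Big),
\end{equation}
where $\widetilde f_k=\frac1{N'}\sum_{j\le N'}f(u_j)\overline{\phi_k(u_j)}$. It needs no additional evaluation of $f$. Since $\Gamma$ has at most $N^{1+o(1)}$ terms, the pattern and the estimator take at most $N^{2+o(1)}$ arithmetic operations.

\section{Numerical integration with error bars}\label{sec:MC}

\subsection{Arbitrary integrands}

\begin{thm}\label{thm:main}
Fix $d\ge1$, $p\in(2,\infty]$ and $(q_k)$ satisfying \eqref{eq:profile}. The $(N,d,p)$-pattern has the following properties as $N\to\infty$.

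(i) Its law is invariant under translations. In particular, $\widehat\mu_N(f)$ is unbiased for every $f\in L^1$.

(ii) Uniformly in $f\in L^2$,
\[
\VV[\widehat\mu_N(f)]=(1+o(1))\,N^{-2}V_N(f).
\]

(iii) For every nonconstant $f\in L^p$, we have $\widehat V_N(f)/V_N(f)\to1$ in probability and
\[
\frac{N\,(\widehat\mu_N(f)-\mu(f))}{\widehat V_N(f)^{1/2}}\to\mathcal N(0,1)
\]
in distribution.
\end{thm}

Thus $\widehat\mu_N(f)\pm z_{1-\alpha/2}\widehat V_N(f)^{1/2}/N$, where $z_{1-\alpha/2}$ is the normal quantile, has asymptotic coverage $1-\alpha$ whether or not $f$ is regular. Since $V_N(f)\le N\|\bar f\|^2$, the pattern is asymptotically never worse than crude Monte Carlo. When $p=\infty$ and $\sum q_k|\widehat f(k)|^2<\infty$, the function $f$ is bounded and
\[
\sum_{j=1}^Nf(u_j)-N\mu(f)\to\mathcal N\Big(0,\sum_{k\ne0}q_k|\widehat f(k)|^2\Big).
\]
This is a limit theorem of Szeg\H{o} type in dimension $d$, with any covariance allowed by \eqref{eq:profile}.

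\subsection{Case of regular functions of $\iota\le d$ variables}

\begin{corollary}\label{cor:rates}
Take $q_k=[k]e^{\sqrt{\log[k]}}$. Let $I\subseteq\{1,\dots,d\}$ and $f_I\in\Hmix^s$.

(i) If $0\le s\le\frac12-\frac1p$, then
\[
\VV[\widehat\mu_N(f_I)]\le C\|f_I\|^2_{\Hmix^s}\,N^{-1-2s}e^{\sqrt{\log N}}.
\]

(ii) If $s>\frac12-\frac1p$, then $N^{2-2/p}\,\VV[\widehat\mu_N(f_I)]\to\tau^2(f_I)$, where
\[
\tau^2(f_I)=\sum_{k\neq0}q_k|\widehat f_I(k)|^2\ \text{ if }p=\infty,\qquad\tau^2(f_I)=\|\bar f_I\|^2\ \text{ if }p<\infty .
\]

(iii) In case (ii), if $f_I$ is nonconstant, then $N^{1-1/p}(\widehat\mu_N(f_I)-\mu(f_I))\to\mathcal N(0,\tau^2(f_I))$ in distribution and $N^{-2/p}\widehat V_N(f_I)\to\tau^2(f_I)$ in probability.
\end{corollary}

The pattern depends neither on $I$ nor on $s$. By \eqref{eq:embed}, the corollary applies to $\mathcal H^s([0,1]^\iota)$ with $s/\iota$ in place of $s$, so $d$ has disappeared from the exponents. The five test functions of \cite[Section~4.1]{CMA} have mixed regularity larger than $1/2$. For $p=\infty$, their variances are of order $N^{-2}$ in every dimension.

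For finitely many integrands as in (ii), linearly independent modulo constants, the Cram\'er--Wold device gives a joint CLT. Polarizing the quadratic form $\widehat V_N$ gives a consistent estimator of the covariance matrix.

\subsection{Can any method be faster?}

The exponent in Corollary~\ref{cor:rates}~(i) is optimal by a classical result. Any randomized method with $N$ evaluations has worst-case mean squared error at least $cN^{-1-2s/\iota}$ on the unit ball of $\mathcal H^s([0,1]^\iota)$ \cite{Bak,Novak}. We now show that the saturation in (ii) is unavoidable too.

A \emph{method} is a sequence of randomized algorithms, indexed by an infinite set of integers $N$. The $N$th algorithm evaluates $f$ at no more than $N$ points, possibly chosen adaptively, and returns a closed interval $C_N(f)$, possibly unbounded. All its choices are measurable functions of the observed values and of auxiliary randomness. Let $\ell_N(f)$ be the length of $C_N(f)\cap[\mu(f),\infty)$. Let $\mathcal F_p$ be the set of nonconstant Borel functions in $L^p$ if $p<\infty$, and the set of nonconstant continuous functions if $p=\infty$.

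\begin{thm}\label{thm:limit}
Let $2\le p\le\infty$.

(i) Suppose that $\liminf_N\PP(\mu(f)\in C_N(f))>0$ for every $f\in\mathcal F_p$. Then there are a periodic $C^\infty$ function $f$ of one coordinate and $c>0$ such that, for all large $N$,
\[
\PP\big(\ell_N(f)\ge cN^{-1+1/p}\big)\ge c .
\]

(ii) Let $\widetilde\mu_N$ be any estimator using $N$ evaluations. Suppose that for every $f\in\mathcal F_p$ there are positive $a_N(f)$, random or not, such that $(\widetilde\mu_N(f)-\mu(f))/a_N(f)\to\mathcal N(0,1)$. Then some periodic $C^\infty$ function $f$ of one coordinate satisfies
\[
\liminf_NN^{2-2/p}\,\EE(\widetilde\mu_N(f)-\mu(f))^2>0 .
\]
\end{thm}

No uniformity in $f$ is assumed. Together with Corollary~\ref{cor:rates}, this identifies $N^{-2+2/p}$ as the optimal order of the variance for $2<p\le\infty$. For $p=2$, crude Monte Carlo is optimal.

In particular, any method that beats the crude rate on smooth functions loses the CLT for some function in $L^2$. Student intervals built from a fixed number of scrambled nets have length $o_{\PP}(1/N)$ on smooth functions \cite{Owen97}. Their coverage therefore tends to zero, along a subsequence, for some continuous function. The theorem also explains the role of $G$ in our construction: cancelling the low frequencies completely would destroy the CLT for some integrands.

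\subsection{Case of the Dirichlet DPP}

For the Dirichlet DPP we take
\[
\widehat V^D_N(f)=\sum_{i<j}\big(f(u_i)-f(u_j)\big)^2\frac{\gamma(u_i-u_j)}{1-\gamma(u_i-u_j)} .
\]
This is the continuous version of the Sen--Yates--Grundy estimator \cite{Sen,YG}, which is considered for discrete determinantal designs in \cite{LM}. By \eqref{eq:VD} and Campbell's formula, it is unbiased for $V_N^D(f)$ whenever $f\in L^2$.

\begin{thm}\label{thm:dir}
Let $p_d=2d/(d-1)$, with $p_1=\infty$. For the Dirichlet DPP and every nonconstant $f\in L^{p_d}$, we have $\widehat V^D_N(f)/V^D_N(f)\to1$ in probability and
\[
\frac{N\,(\widehat\mu_N(f)-\mu(f))}{\widehat V_N^D(f)^{1/2}}\to\mathcal N(0,1)
\]
in distribution. For every $p\in[2,p_d)$, the CLT fails for some nonconstant $f\in L^p$.
\end{thm}

For $d\ge2$, Sobolev's embedding gives $\mathcal H^{1/2}\subset L^{p_d}$. Hence $N^{-1+1/d}\widehat V_N^D(f_I)$ estimates $\sigma^2(f_I)$ consistently for every $I$ and every $f_I\in\mathcal H^{1/2}$, assumed bounded if $d=1$. Polarization does the same for the covariance matrix of \cite[Corollary~3.2]{CMA}. This answers the question asked in the conclusion of that paper. Since $N^{-2+2/p_d}=N^{-1-1/d}$, the Dirichlet DPP attains the bound of Theorem~\ref{thm:limit} for $p=p_d$.

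\section{Conclusion}

The best speed compatible with error bars on all of $L^p$ depends on $p$ and not on the dimension. One equal-weight pattern attains it for all subsets of the coordinates.

Our results on the cube are asymptotic for fixed $d$. The parameters of the $(N,d,p)$-pattern were chosen for the proofs, which need a very large $N$, and we make no claim about practical sample sizes. In contrast, Theorem~\ref{thm:feedback}~(i) is non-asymptotic, and $\widehat V_N^D$ has no tuning parameter. We do not know whether the factor $e^{\sqrt{\log N}}$ in Corollary~\ref{cor:rates}~(i) can be removed entirely. In particular, the endpoint $\Hmix^{1/2}$ remains open for $d\ge2$.

\appendix
\section{Proofs}\label{app}

We use two classical facts about martingales started at $0$.
\begin{itemize}
\item If the increments are bounded by $b$ and the conditional variances add up to at most $s^2$, the final value $Y$ satisfies $\PP(|Y|\ge z)\le2\exp\{-z^2/(2s^2+2bz/3)\}$ \cite{Fre}.
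\item Consider an array of martingale differences $X_n$. If the sum of the conditional variances tends in probability to a constant $\vartheta$, and $\sum_n\EE X_n^2\ind{|X_n|>\varepsilon}\to0$ for all $\varepsilon>0$, then $\sum_nX_n\to\mathcal N(0,\vartheta)$ \cite[Corollary~3.1]{HaHe}.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:feedback}}

Constants are absolute in this proof. Let $\HH$ be the Hilbert space of functions $g=\sum a_ke_k$ with $\|g\|_\HH^2=\sum a_k^2/\lambda_k<\infty$. Integrating $\Gamma(x,x)$ gives $\lambda_k\le\eta$, so $R$ is a self-adjoint contraction of both $\HH$ and $L^2$. For $g\in\HH$ and $f\in L^2$,
\begin{gather*}
\langle g,\Gamma_x\rangle_\HH=g(x),\qquad\langle g,Tf\rangle_\HH=\langle g,f\rangle,\\
\|\Gamma_x\|_\HH^2\le\eta,\qquad\sup|g|^2\le\eta\|g\|_\HH^2,\qquad\|Tf\|_\HH^2\le\eta\|f\|^2 .
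\end{gather*}
We write $W=W_N(f)$.

\medskip\noindent\emph{Step 1: a martingale.}
Let $\zeta(t)=t-\psi(t)$ and $\xi_n(g)=g(u_n)-\langle g,\rho_n\rangle$. For centered $g$, \eqref{eq:rho} gives
\[
\langle g,\rho_n\rangle=-\langle g,\psi(h_{n-1})\rangle=-S_{n-1}(Tg)+\langle g,\zeta(h_{n-1})\rangle .
\]
Hence $S_n(g)=S_{n-1}(Rg)+\xi_n(g)+\langle g,\zeta(h_{n-1})\rangle$. Put $f_n=R^{N-n}\bar f$ and $Y(f)=\sum_{n\le N}\xi_n(f_n)$. Iteration and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:decomp}
|S_N(f)-Y(f)|^2\le W\sum_{n<N}\|\zeta(h_n)\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the truncation is negligible.}
Define $y_n\in\HH$ by $y_0=0$ and
\[
y_n=Ry_{n-1}+\Gamma_{u_n}+T\psi(h_{n-1}).
\]
Then $y_n(x)=\sum_{j\le n}\xi_j(R^{n-j}\Gamma_x)$. We have $\sup|R^m\Gamma_x|\le\eta$ and
\[
\sum_{m\ge0}\|R^m\Gamma_x\|^2=\sum_k\frac{\lambda_ke_k(x)^2}{2-\lambda_k}\le\eta .
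\]
Thus $\EE y_n(x)^2\le3\eta/2$. Freedman's inequality with $b=2\eta$ and $s^2=3\eta/2$ gives $\PP(|y_n(x)|\ge z)\le2e^{-z/(14\eta)}$ for $z\ge1/4$. As $|\zeta(t)|=(|t|-\frac14)_+$,
\begin{equation}\label{eq:tail}
\EE\|\zeta(y_n)\|^2\le C\eta^2e^{-1/(56\eta)}\le C\eta N^{-7}.
\end{equation}
The difference $w_n=h_n-y_n$ satisfies
\[
w_n=w_{n-1}-T\alpha_n+T\zeta(y_{n-1}),\qquad\alpha_n=\psi(h_{n-1})-\psi(y_{n-1}).
\]
Since $\psi$ is nondecreasing and $1$-Lipschitz, $\alpha_nw_{n-1}\ge\alpha_n^2$ pointwise. Therefore
\[
\|w_{n-1}-T\alpha_n\|_\HH^2\le\|w_{n-1}\|_\HH^2-(2-\eta)\|\alpha_n\|^2\le\|w_{n-1}\|_\HH^2 .
\]
It follows that $\sup|w_n|\le\|w_n\|_\HH\le\sum_{j<n}\|\zeta(y_j)\|$, and \eqref{eq:tail} gives $\EE\sup|w_n|^2\le C\eta N^{-5}$. Consequently $\EE h_n(x)^2\le C\eta$. Also $\EE\|\zeta(h_n)\|^2\le C\eta N^{-5}$, because $\zeta$ is $1$-Lipschitz. With \eqref{eq:rho} and \eqref{eq:decomp}, we obtain
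\begin{equation}\label{eq:key}
\sup_{n\le N,\,x}\EE(\rho_n(x)-1)^2\le C\eta,\qquad\EE|S_N(f)-Y(f)|^2\le C\eta N^{-4}W .
\end{equation}

\medskip\noindent\emph{Step 3: second moments.}
The conditional variances of the terms of $Y(f)$ add up to
\[
\Sigma=\sum_n\big(\langle f_n^2,\rho_n\rangle-\langle f_n,\rho_n-1\rangle^2\big).
\]
The $f_n$ are deterministic and $\sum\|f_n\|^2=W$. By Fubini's theorem and \eqref{eq:key},
\begin{equation}\label{eq:bracket}
\sum_n\EE\langle f_n,\rho_n-1\rangle^2\le C\eta W,\qquad\EE|\Sigma-W|\le C\sqrt\eta\,W .
\end{equation}
As $\EE Y(f)=0$ and $\EE Y(f)^2=\EE\Sigma$, the first two bounds in (i) follow from \eqref{eq:key} and \eqref{eq:bracket}.

\medskip\noindent\emph{Step 4: the prediction errors.}
Let $f\in L^2$, not necessarily centered. Put $b_n=R^{n-1}f$ and $D_n=g_n-(f-R^nf)\in\HH$. Then $D_0=0$ and
\[
r_n=b_n(u_n)-D_{n-1}(u_n),\qquad D_n=D_{n-1}+r_n\Gamma_{u_n}-Tb_n .
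\]
Expanding the square,
\[
\|D_n\|_\HH^2-\|D_{n-1}\|_\HH^2\le2r_nD_{n-1}(u_n)-2\langle b_n,D_{n-1}\rangle+2\eta r_n^2+2\eta\|b_n\|^2 .
\]
Given the past, the first two terms on the right have total expectation
\[
2\langle b_n(\rho_n-1),D_{n-1}\rangle-2\langle D_{n-1}^2,\rho_n\rangle\le2\|b_n(\rho_n-1)\|^2-\tfrac12\|D_{n-1}\|^2,
\]
and $r_n^2$ has expectation at most $3\|b_n\|^2+3\|D_{n-1}\|^2$. By \eqref{eq:key},
\[
\EE\|D_n\|_\HH^2-\EE\|D_{n-1}\|_\HH^2\le C\eta\|b_n\|^2-(\tfrac12-6\eta)\,\EE\|D_{n-1}\|^2 .
\]
We sum over $n$ and use $\rho_n\le3/2$ and $T1=0$. This gives
\begin{equation}\label{eq:lms}
\EE\sum_{n\le N}\big(r_n-b_n(u_n)\big)^2\le C\eta\sum_{n\le N}\|b_n\|^2=C\eta\big(W+N\mu(f)^2\big).
\end{equation}
Since $\EE b_n(u_n)^2\le\frac32\|b_n\|^2$, the last bound in (i) follows.

\medskip\noindent\emph{Step 5: proof of (ii).}
For $m\le N$, the inequality $(1-z)^2\le1-z^2$ on $[0,1]$ yields
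\[
\|\bar f-R^m\bar f\|_\HH^2\le\sum_k\frac{1-(1-\lambda_k)^{2m}}{\lambda_k}\langle f,e_k\rangle^2\le2W .
\]
Hence $\sup|\bar f-R^m\bar f|^2\le2\eta W=o(V_N)$, with no regularity assumption on $f$. For $\varepsilon>0$ and large $N$, we deduce from \eqref{eq:lind} that
\begin{equation}\label{eq:lind2}
\sum_n\int f_n^2\,\ind{f_n^2>\varepsilon V_N}\de\mu\le4N\int\bar f^2\,\ind{4\bar f^2>\varepsilon V_N}\de\mu=o(V_N).
\end{equation}
Now $\xi_n(f_n)=f_n(u_n)-\langle f_n,\rho_n-1\rangle$, and all real $x,y$ satisfy
\[
(x+y)^2\ind{|x+y|>2\delta}\le4x^2\ind{|x|>\delta}+4y^2 .
\]
So \eqref{eq:bracket} and \eqref{eq:lind2} give both hypotheses of the martingale CLT for $Y(f)/\sqrt{V_N}$. By \eqref{eq:key}, $S_N(f)/\sqrt{V_N}$ has the same limit.

Next apply Step~4 to $\bar f$. The $b_n$ are then the $f_n$ in reverse order. Split $b_n^2$ according to whether it exceeds $\varepsilon V_N$, and split $\sum_n\xi_n(b_n^2)$ accordingly. The part with large values is $o(V_N)$ in $L^1$ by \eqref{eq:lind2}. The other part is a martingale with variance at most $\frac32\varepsilon V_NW$. As $\varepsilon$ is arbitrary, $\sum_n\xi_n(b_n^2)=o_\PP(V_N)$. Moreover, $\sum_n\langle b_n^2,\rho_n\rangle=W+o_\PP(V_N)$ by \eqref{eq:key}. Thus $\sum_nb_n(u_n)^2/V_N\to\vartheta$, and \eqref{eq:lms} gives $L_N(\bar f)/V_N\to\vartheta$. Finally, by (i),
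\[
\big|L_N(f-\widehat\mu_N(f))^{1/2}-L_N(\bar f)^{1/2}\big|\le\frac{|S_N(f)|}N\,L_N(1)^{1/2}=\mathcal O_\PP\big(\sqrt{W/N}\big),
\]
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Constants now depend on $d$ and $c_0$. Splitting the sum at $[k]=\sqrt A$, and the tail into dyadic blocks, we get
\[
\eta:=\sum_k\lambda_k\le\frac{C\log^dA}{\sqrt A}+C\sum_{j:\,2^{j+1}>\sqrt A}j^de^{-\sqrt{j\log2}}\le Ce^{-\frac12\sqrt{\log A}}=o\Big(\frac1{\log N}\Big).
\]
The same computation shows that $\sum1/q_k<\infty$. Theorem~\ref{thm:feedback} therefore applies to the first $N'$ points, conditionally on $N'$. For nonzero $k\notin\Lambda$, we have $\lambda_k\le1/(2A)\to0$. Since also $N'/N\to1$,
\begin{equation}\label{eq:weights}
\sum_{m<N'}(1-\lambda_k)^{2m}=(1+o(1))\,q_{k,N}\big(1-e^{-N/q_{k,N}}\big)
\end{equation}
uniformly in such $k$ and in $N'$. When $\lambda_k=0$, both sides are equivalent to $N$.

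The kernel is translation invariant, hence so is the law of the feedback pattern. Translating this pattern, $G$ and $\theta$ by the same vector preserves their joint law. It translates $t$, $v$ and the last $P$ points by that vector. This proves (i).

Let $p<\infty$. Then $W_N=(1+o(1))V_N$ by \eqref{eq:weights}, and $V_N(f)\ge\frac12N^{2/p}\|\bar f\|^2$. So (ii) and (iii) follow from Theorem~\ref{thm:feedback} and \eqref{eq:Lp}.

From now on $p=\infty$. Let $\Pi f=\sum_{k\in\Lambda}\widehat f(k)\phi_k$. By the definition of $t$, we have $\langle f,t\rangle=\langle f,G\rangle-S_{N'}(\Pi f)$. Hence
\begin{equation}\label{eq:three}
S_N(f)=S_{N'}(f-\Pi f)+\langle f,G\rangle+\mathcal E(f),
\end{equation}
where
\[
\mathcal E(f)=\sum_{j=1}^Pf(\Phi(z_j))-P\mu(f)-\int ft .
\]
The main task is to prove that
\begin{equation}\label{eq:E}
\EE\,\mathcal E(f)^2=o(V_N(f))\quad\text{uniformly in }f\in L^2 .
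\end{equation}
The random signed measure $\mathcal E$ has a translation invariant law, so the variables $\mathcal E(\phi_k)$ are orthogonal. Every node is uniformly distributed, so for fixed $N$ the map $f\mapsto\mathcal E(f)$ is continuous from $L^2$ to $L^2(\PP)$. As $\mathcal E(1)=0$, we get $\EE\,\mathcal E(f)^2=\sum_{k\ne0}|\widehat f(k)|^2\,\EE|\mathcal E(\phi_k)|^2$. It is therefore enough to show that
\[
\EE|\mathcal E(\phi_k)|^2=o(\min(q_k,N))\quad\text{uniformly in }k\ne0 .
\]
Fix $k\neq0$, put $g=\phi_k\circ\Phi$, and write $\mathcal E(\phi_k)=\mathcal E_1+\mathcal E_2$ with
\[
\mathcal E_1=P\mu(g)-\int\phi_kt,\qquad\mathcal E_2=\sum_{j=1}^Pg(z_j)-P\mu(g).
\]
By \eqref{eq:profile}, $\Lambda\subset[-CA,CA]^d$ and $|\Lambda|\le A^2$. The Cauchy--Schwarz inequality then gives $\|v\|_{C^2}\le CA\,|\Lambda|^{1/2}A^4\le A^7$.

\medskip\noindent\emph{Step 1: the term $\mathcal E_1$.}
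Suppose that $\|t\|\le A^4$. Then $\Phi$ is a diffeomorphism of the torus, with Jacobian $J=1-t/P+\mathcal O(A^{14}/P^2)$, and $\|t\|_{C^1}\le CA^7$. A change of variables gives $\int gJ=0$ and $\int g\,(t\circ\Phi)J=\int\phi_kt$. So both $P\mu(g)$ and $\int\phi_kt$ equal $\int gt+\mathcal O(A^{14}/M)$, and $\mathcal E_1=o(1)$.

If $\|t\|>A^4$, then $g=\phi_k$ and $|\mathcal E_1|\le\|t\|$. Let $\varphi$ be the real or imaginary part of $\phi_l$, with $l\in\Lambda$. Then $R\varphi=(1-\frac1{2A})\varphi$, so the increments of $Y(\varphi)$ have deterministic bounds whose squares add up to at most $8A$. By Azuma's inequality, $\EE Y(\varphi)^4\le CA^2$. The difference $S_{N'}(\varphi)-Y(\varphi)$ is bounded by $3N$, and its second moment is at most $CN^{-3}$ by \eqref{eq:key}. Since also $\EE|\widehat G(l)|^4\le CA^2$, we find $\EE|\widehat t(l)|^4\le CA^2$. Therefore
\[
\EE\big[\|t\|^2\ind{\|t\|>A^4}\big]\le A^{-8}\,\EE\|t\|^4\le CA^{-8}|\Lambda|^2A^2=o(1).
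\]
Altogether, $\EE|\mathcal E_1|^2=o(1)$ uniformly in $k$.

\medskip\noindent\emph{Step 2: the spectrum of $g$.}
We have $g=\phi_ke^{\ii\chi}$, where $\chi=2\pi k\cdot v/P$ is real, has its spectrum in $\Lambda$, and is bounded by $Z=CA^7\|k\|_\infty/M$. Let $\nu=\lceil e^2Z+\log N\rceil$. Replacing the exponential by its Taylor polynomial of degree $\nu-1$ causes an error of at most $Z^\nu/\nu!\le e^{-\nu}\le1/N$. Thus $g$ is uniformly within $1/N$ of a trigonometric polynomial with spectrum in the deterministic box
\[
Q=k+[-\varrho,\varrho]^d,\qquad\varrho=A^9(1+\|k\|_\infty/M).
\]

\medskip\noindent\emph{Step 3: the term $\mathcal E_2$.}
We always have $|\mathcal E_2|^2\le4M^2=o(N)$. It remains to show that $\EE|\mathcal E_2|^2=o(q_k)$. If $\|k\|_\infty>N$, this holds because $q_k\ge c_0N$. In the other cases we use
\begin{equation}\label{eq:lattice}
\sum_{j=1}^P\phi_l(z_j)=P\,\phi_l(\theta)\,\ind{l\cdot a\equiv0\ (\mathrm{mod}\ P)}.
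\end{equation}

Suppose that $[k]\le MA^{-10d}$. Every $l\in Q$ then satisfies $[l]\le[k](1+\varrho)^d\le M/\sqrt A$. By the choice of $a$, the lattice integrates the polynomial of Step~2 exactly. Hence $|\mathcal E_2|\le2M/N=o(1)$.

Suppose now that $[k]>MA^{-10d}$ and $\|k\|_\infty\le N$. Condition on $P$ and $v$. For $l\notin P\ZZ^d$, the event $l\cdot a\equiv0$ has probability at most $2/P$. Averaging first over $\theta$ and then over $a$, and using \eqref{eq:lattice} and $\|g\|=1$, we obtain
\[
\EE\big[|\mathcal E_2|^2\mid P,v\big]\le2P+P^2\sum_{l\in P\ZZ^d\setminus\{0\}}|\widehat g(l)|^2 .
\]
The last sum is always at most $1$. By Step~2, it is at most $N^{-2}$ unless $Q$ contains a nonzero point of $P\ZZ^d$. In that event, $P$ divides a nonzero integer in one of the $d$ intervals $[k_i-\varrho,k_i+\varrho]$. Such an integer has modulus at most $2N$, hence at most three prime factors larger than $M/2$. By Chebyshev's estimate, $(M/2,M]$ contains at least $cM/\log M$ primes. The event thus has probability at most $C\varrho\log M/M$, and
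\[
\EE|\mathcal E_2|^2\le CM\varrho\log M=CA^9(M+\|k\|_\infty)\log M\le A^{10d+10}[k].
\]
In this range $[k]\ge N^{1/4}$, so $q_k\ge c_0[k]e^{\frac12\sqrt{\log N}}$. As $A=e^{(\log N)^{1/4}}$, the bound is $o(q_k)$. This proves \eqref{eq:E}.

\medskip\noindent\emph{Step 4: variance and normality.}
By \eqref{eq:weights} and the definition of $G$, uniformly in $f$ and $P$,
\begin{gather*}
W_{N'}(f-\Pi f)=(1+o(1))V_N(f-\Pi f),\\
\EE\langle f,G\rangle^2=\sum_{k\in\Lambda}q_k|\widehat f(k)|^2=(1+o(1))V_N(\Pi f).
\end{gather*}
Moreover $V_N(f)=V_N(f-\Pi f)+V_N(\Pi f)$, and $G$ is centered and independent of the feedback pattern. So (ii) follows from \eqref{eq:three}, \eqref{eq:E} and Theorem~\ref{thm:feedback}~(i).

Now fix a bounded nonconstant $f$. Then $V_N=V_N(f)$ increases to $V_\infty=\sum q_k|\widehat f(k)|^2\in(0,\infty]$. We claim that
\begin{equation}\label{eq:sup}
\|\bar f-\Pi f\|_\infty^2=o(V_N).
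\end{equation}
If $V_\infty<\infty$, then $\sum|\widehat f(k)|<\infty$ by the Cauchy--Schwarz inequality. The left-hand side tends to $0$, since $\Lambda$ increases to $\ZZ^d\setminus\{0\}$. If $V_\infty=\infty$, then for every finite set $\Lambda_0$ and large $N$,
\[
\|\Pi f\|_\infty\le\sum_{k\in\Lambda_0}|\widehat f(k)|+\Big(2V_N\sum_{k\notin\Lambda_0\cup\{0\}}\frac1{q_k}\Big)^{1/2}.
\]
As $V_N\to\infty$, $f$ is bounded and $\Lambda_0$ is arbitrary, \eqref{eq:sup} follows again.

It is enough to prove (iii) along subsequences on which $V_N(f-\Pi f)/V_N$ has a limit $\vartheta\in[0,1]$. By \eqref{eq:sup}, Theorem~\ref{thm:feedback}~(ii) applies to $f-\Pi f$ along every deterministic sequence of values of $P$, with the same $\vartheta$. Its conclusions therefore hold for random $P$. After division by $\sqrt{V_N}$, the first two terms of \eqref{eq:three} tend to independent centered normal variables with variances $\vartheta$ and $1-\vartheta$. With \eqref{eq:E}, this gives $S_N(f)/\sqrt{V_N}\to\mathcal N(0,1)$. The same application shows that
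\[
V_N^*:=\sum_{k\in\Lambda}q_k|\widehat f(k)|^2+L_{N'}(\bar f-\Pi f)=(1+o_\PP(1))V_N .
\]

\medskip\noindent\emph{Step 5: the estimator.}
Put $\delta_k=|\widetilde f_k-\widehat f(k)|$. By the triangle inequality,
\[
\big|\widehat V_N(f)^{1/2}-(V_N^*)^{1/2}\big|\le\sum_{k\in\Lambda}\delta_k\big(A^{1/2}+L_{N'}(\phi_k)^{1/2}\big)+\delta_0\,L_{N'}(1)^{1/2}.
\]
Apply Theorem~\ref{thm:feedback}~(i) to real and imaginary parts. For $k\in\Lambda$, it gives $\EE\delta_k^2\le C\|f\|^2/N$ and $\EE L_{N'}(\phi_k)\le CA$. It also gives $\EE L_{N'}(1)\le CN$ and $\EE\delta_0^2\le C(A\|f\|^2+V_N)/N^2$. The right-hand side thus has expectation at most
\[
CN^{-1/2}\big(A^{5/2}\|f\|+V_N^{1/2}\big)=o\big(V_N^{1/2}\big).
\]
Hence $\widehat V_N(f)/V_N\to1$ in probability, and Slutsky's lemma gives (iii).\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Let $s'=\min(s,1/2)$. For $k\ne0$,
\[
\min(q_k,N)\le e^{\sqrt{\log N}}\min([k],N)\le e^{\sqrt{\log N}}N^{1-2s'}[k]^{2s}.
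\]
Therefore
\[
V_N(f_I)\le N^{2/p}\|\bar f_I\|^2+e^{\sqrt{\log N}}N^{1-2s'}\|f_I\|_{\Hmix^s}^2,
\]
which gives (i). Now let $s>\frac12-\frac1p$. If $p<\infty$, the second term is $o(N^{2/p})$. Since $q\mapsto q(1-e^{-N/q})$ is increasing, every weight in \eqref{eq:VN} is at least $(1-o(1))N^{2/p}$. Hence $N^{-2/p}V_N(f_I)\to\|\bar f_I\|^2$. If $p=\infty$, then $q_k\le C_s[k]^{2s}$ and $V_N(f_I)$ increases to $\tau^2(f_I)<\infty$. This proves (ii).

Finally, H\"older's inequality shows that $\widehat f_I\in\ell^{p'}$, where $1/p+1/p'=1$. So $f_I\in L^p$ by the Hausdorff--Young inequality, and (iii) follows from Theorem~\ref{thm:main}~(iii).\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Statement (ii) follows from (i) applied to $C_N(f)=(-\infty,\widetilde\mu_N(f)]$, whose coverage tends to $1/2$. To prove (i), we consider only functions of the first coordinate. Suppose that the conclusion fails. Then for every smooth periodic $f$ and every $c>0$, there are arbitrarily large $N$ with
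\begin{equation}\label{eq:fast}
\PP\big(\ell_N(f)\ge cN^{-1+1/p}\big)<c .
\end{equation}
Fix a smooth $b$ with compact support in $(0,1)$, $0\le b\le1$ and $\int b=1/2$. Put $\varepsilon_i=4^{-i}$ and $f_0(x)=\cos2\pi x$. We construct inductively integers $N_i$, smooth periodic functions $f_i$ and numbers $\delta_i>0$. The run of the $N$th algorithm on $f$ is denoted by $(N,f)$.

At step $i$, choose $N_i>N_1+\dots+N_{i-1}$ such that \eqref{eq:fast} holds for $f_{i-1}$ with $c=\varepsilon_i^3/5$. Take it large enough that $N_i^{-1/2}\le2^{-i}\delta_j$ for all $1\le j<i$. Divide $[0,1]$ into $m=2N_i/\varepsilon_i$ equal intervals. The runs $(N_j,f_j)$ for $1\le j<i$, together with $(N_i,f_{i-1})$, make at most $2N_i$ evaluations. So there is an interval, with interior $J_i$, such that each of these runs visits $J_i$ with probability at most $\varepsilon_i$.

Let $b_i$ be $\varepsilon_im^{1/p}$ times the bump $b$ rescaled to $J_i$. Then
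\[
\|b_i\|_p\le\varepsilon_i,\qquad\tfrac14\varepsilon_i^2N_i^{-1+1/p}\le\mu(b_i)\le N_i^{-1/2}.
\]
By Fubini's theorem and \eqref{eq:fast},
\[
\int_0^1\PP\big(\mu(f_{i-1})+\tau\mu(b_i)\in C_{N_i}(f_{i-1})\big)\de\tau\le c+4c/\varepsilon_i^2\le\varepsilon_i .
\]
Choose $\tau_i\in[0,1]$ at which the integrand is at most $\varepsilon_i$, and put $f_i=f_{i-1}+\tau_ib_i$. Since the intervals $C_N$ are closed, $y\mapsto\PP(y\in C_{N_i}(f_{i-1}))$ is upper semicontinuous by Fatou's lemma. Choose $\delta_i$ such that it is at most $2\varepsilon_i$ for $|y-\mu(f_i)|\le\delta_i$. This completes step $i$.

Let $f=f_0+\sum\tau_ib_i$, with $f=0$ where the series diverges. The series converges in $L^p$, and uniformly if $p=\infty$. As $\|f-f_0\|_1\le1/3$ and $\widehat f_0(1)=1/2$, the function $f$ is nonconstant. Thus $f\in\mathcal F_p$. Moreover, $f=f_i$ outside $\bigcup_{l>i}J_l$, and $|\mu(f)-\mu(f_i)|\le\delta_i$.

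Use the same auxiliary randomness in the runs $(N_i,f_{i-1})$, $(N_i,f_i)$ and $(N_i,f)$. The first two coincide unless the first visits $J_i$. The last two coincide unless the second visits some $J_l$ with $l>i$. Therefore
\[
\PP\big(\mu(f)\in C_{N_i}(f)\big)\le2\varepsilon_i+\sum_{l\ge i}\varepsilon_l\longrightarrow0,
\]
which contradicts the hypothesis.\qed

\subsection{Proof of Theorem~\ref{thm:dir}}

Smooth periodic functions have $\VV[\widehat\mu_N(f)]=\mathcal O(N^{-1-1/d})$, so the last statement follows from Theorem~\ref{thm:limit}~(ii). We write $V=V_N^D(f)$ and $\widehat V=\widehat V_N^D(f)$. In Steps 1 to 3, $f$ is bounded and may depend on $N$.

\medskip\noindent\emph{Step 1: close pairs.}
Let $\omega(z)=\|f(\cdot+z)-f\|^2$, so that $V=\frac12N^2\int\omega\gamma$. Put $Q_\delta=\prod_i[-\delta/n_i,\delta/n_i]$. On $Q_{1/2}$ we have $\gamma\ge(2/\pi)^{2d}$. For $z\in Q_{1/4}$, averaging the inequality $\omega(z)\le2\omega(z')+2\omega(z-z')$ over $z'\in Q_{1/4}$ gives
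\[
\omega(z)\le CN\int_{Q_{1/2}}\omega\le CV/N .
\]
Fix $\delta\le1/4$, and let $U$ be the part of $\widehat V$ that comes from pairs with $u_i-u_j\notin Q_\delta$. Then
\begin{equation}\label{eq:close}
\EE|\widehat V-U|=V-\EE U=\tfrac12N^2\int_{Q_\delta}\omega\gamma\le C\delta^dV .
\end{equation}

\medskip\noindent\emph{Step 2: distant pairs.}
Write $U=\sum_{i<j}w(u_i,u_j)$. For large $N$, the function $1-\gamma$ is bounded below outside $Q_\delta$ by a positive constant depending on $\delta$. Hence $w\le C_\delta w_0$, where $w_0(x,y)=(f(x)-f(y))^2\gamma(x-y)$.

We need a Poincar\'e inequality of the kind known for discrete DPPs \cite{AOR}, and we prove it directly. The points have joint density $|\Psi|^2$, where $\Psi$ is the normalized Slater determinant of the $N$ exponentials. Let $K_i$ be the projection $K$ acting on the $i$th variable. The function $U\Psi$ is antisymmetric, and the antisymmetric functions in the range of $K_1\cdots K_N$ are the multiples of $\Psi$. So $K_1\cdots K_N(U\Psi)=(\EE U)\Psi$. Since the $K_i$ are commuting orthogonal projections,
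\[
\VV\,U=\|(1-K_1\cdots K_N)U\Psi\|^2\le\sum_i\|(1-K_i)U\Psi\|^2 .
\]
The terms of $U$ that do not involve $u_i$ contribute nothing to $(1-K_i)U\Psi$. By Hadamard's inequality, the $m$th order intensity is at most $N^m$. Therefore
\begin{align*}
\VV\,U&\le\EE\sum_i\Big(\sum_{j\ne i}w(u_i,u_j)\Big)^2\\
&\le N^2\iint w^2+N^3\int\Big(\int w(x,y)\de y\Big)^2\de x\le2C_\delta^2\,\beta V,
\end{align*}
where $\beta=\sup w_0+\sup_xN\int w_0(x,y)\de y\le8\|f\|_\infty^2$. Combining this with \eqref{eq:close} and letting $\delta\to0$, we see that $\widehat V/V\to1$ in probability whenever $\beta=o(V)$.

\medskip\noindent\emph{Step 3: normality.}
Suppose that $\|f\|_\infty^2=o(V)$. Normality is then known from cumulant estimates (see \cite{Sos,BD}), and we include a short argument. Fix $z\in\mathbb R$, and put $\chi=zf/\sqrt V$ and $H=(1-K)e^{\ii\chi}K$. By Andr\'eief's identity, $\EE e^{\ii\sum\chi(u_j)}$ is the determinant of $Ke^{\ii\chi}K$ on the range of $K$. Its squared modulus is $\det(1-H^*H)$. The operator norm of $H$ is at most $\|\chi\|_\infty\to0$, and
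\[
\operatorname{tr}H^*H=N^2\iint\big(1-\cos(\chi(x)-\chi(y))\big)\gamma(x-y)\de x\de y\to z^2 .
\]
So the squared modulus tends to $e^{-z^2}$. The variables $S_N(f)/\sqrt V$ are centered with unit variance, so they are tight and any limit point $X$ is centered. If $X'$ is an independent copy of $X$, then $X-X'$ is $\mathcal N(0,2)$. By Cram\'er's theorem, independent summands of a normal variable are normal. Hence $X$ is $\mathcal N(0,1)$.

\medskip\noindent\emph{Step 4: approximation.}
Now fix a nonconstant $f\in L^{p_d}$. The square roots of $V_N^D$ and $\widehat V_N^D$ are seminorms, and for any $f'\in L^2$,
\[
\EE S_N(f-f')^2=\EE\widehat V^D_N(f-f')=V^D_N(f-f').
\]
It is therefore enough to prove consistency and normality for functions $f'$ with $\limsup V^D_N(f-f')/V$ arbitrarily small.

If $d\ge2$, then \eqref{eq:VD} gives $V\ge N\|\bar f\|^2/\max_in_i\ge cN^{2/p_d}$. By \eqref{eq:Lp}, there is a sequence $\varepsilon_N\to0$ such that $\bar f\,\ind{\bar f^2>\varepsilon_NV}$ has squared norm $o(V/N)$. Take $f'=\bar f\,\ind{\bar f^2\le\varepsilon_NV}$. Then $V_N^D(f-f')\le N\|\bar f-f'\|^2=o(V)$, and Steps 2 and 3 apply to $f'$.

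If $d=1$ and $f\notin\mathcal H^{1/2}$, then $V\to\infty$ and these steps apply to $f$ itself.

If $d=1$ and $f\in\mathcal H^{1/2}$, take for $f'$ a fixed partial sum of the Fourier series of $f$, of large order. Normality for $f'$ is the Szeg\H{o} limit theorem, see \cite[Theorem~3.1~(iii)]{CMA}. Since $f'$ is Lipschitz and $\gamma(z)\le(2Nz)^{-2}$ for $|z|\le1/2$, we have $\beta=\mathcal O(1/N)$ for $f'$. Step~2 then gives consistency.

In all cases, Slutsky's lemma gives the studentized statement.\qed

\end{document}
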